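# Proximal bundle methods for nonsmooth DC programming with steep Bregman kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a difference of two nonsmooth convex functions over a closed convex set, assuming a bounded level set. De Oliveira proved that the cluster points of a Bregman proximal bundle method are critical when the kernel is twice differentiable around the feasible set. We strengthen the conclusion and admit kernels, such as entropies, whose gradient blows up at feasible points. With the classical descent test, the stability centers have finite length and converge to a critical point, at a polynomial rate in the number of oracle calls. This holds when the data are semialgebraic (or definable in a polynomially bounded o-minimal structure) and the Bregman distance is majorized by that of a continuous definable convex function on a polytope. The kernel need not be separable. A second algorithm moves each new center slightly towards a starting point in the relative interior. If the Bregman distance is convex in its second argument, all its cluster points are critical for arbitrary convex components. For the von Neumann entropy on a compact set and definable data, it converges with finite length. An example shows that criticality can fail for an entropy kernel when both definability and the extra move are dropped.

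**Keywords** DC programming · Bundle methods · Bregman distances · Łojasiewicz inequality

## 1 Introduction

This paper deals with the problem

$$\min_{x\in X} f(x),\qquad f=f_1-f_2, \tag{1}$$

where $X$ is a nonempty closed convex subset of an open convex set $\Omega\subset\mathbb R^n$, and $f_1,f_2:\Omega\to\mathbb R$ are convex. Neither component needs to be differentiable. One oracle returns the value and a subgradient of $f_1$, and another returns a subgradient of $f_2$. Given a starting point $x^0$, we assume throughout that

$$S:=\{x\in X: f(x)\le f(x^0)\}$$

is bounded, and hence compact.

The bundle method of de Oliveira [10] replaces $f_1$ by a cutting-plane model, linearizes $f_2$, and stabilizes the resulting problem with the Bregman distance of a kernel $\omega$. Its main convergence result, [10, Theorem 1], shows that the cluster points of the stability centers are critical. That theorem leaves open whether the centers converge. It also requires $\omega$ to be twice differentiable on an open set containing $X$. This excludes the Shannon entropy on the simplex and the von Neumann entropy on the spectrahedron, although these two sets are among the motivations given in [10] for using Bregman distances.

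The results we know for other DC bundle methods [15,18,19] also concern cluster points or approximate criticality. Convergence of the whole sequence has been obtained from Łojasiewicz inequalities for DC methods that solve their convex subproblems exactly [4,23,24], and from error bounds for Euclidean bundle methods on weakly convex problems [2]. In another direction, random exploration steps, which require values of $f$, make the cluster points of any feasible method almost surely $d$-stationary [16].

Kernels whose gradient blows up are well understood in convex bundle methods [20]. Without convexity, Bregman steps become short near boundary points that are not critical [9], and the usual Łojasiewicz analysis assumes a kernel with full domain [7]. For an irregular kernel, even a linear objective can produce a nonconvergent sequence [6]. The closest work consists of three recent preprints. Chen, Fan and So [8] and Ding and Toh [11] obtain convergence of mirror descent and related Bregman methods by reparametrizing separable kernels. Ding and Toh [12] construct smooth objectives on which entropic mirror descent has non-KKT cluster points. We quote these preprints from memory and only for attribution; no proof below depends on them.

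Our results are the following.

- Algorithm 1 is the method of [10] with the classical descent and stopping tests of convex bundle methods. It keeps the guarantees of [10, Theorem 1] (Proposition 2). For definable data and a *tame* kernel, its centers have finite length and converge to a critical point at a polynomial rate, null steps included (Theorem 1). Tame kernels include all kernels that are $C^2$ around $X$, the Shannon entropy, and nonseparable definable kernels on polyhedra. The feasible set itself need not be polyhedral.
- Algorithm 2 adds a small deterministic shift to each serious step. Its cluster points are critical for arbitrary convex $f_1,f_2$ whenever the Bregman distance is convex in its second argument. For the von Neumann entropy on a compact set and definable data, it also converges with finite length (Theorem 2).

Both algorithms can work with three linearizations, keep the prox-parameter in any prescribed compact subinterval of $(0,\infty)$, and never evaluate $f_2$. The main new tool is Lemma 4. It bounds the Bregman distance of any continuous definable convex function on a polytope along definable curves, however large the subgradients become. It requires no change of variables, and it treats the kinks of $f_2$ and the steepness of $\omega$ in the same way.

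Section 2 collects background material. Section 3 states the first algorithm and Sect. 4 analyzes it. Section 5 treats the second algorithm. Section 6 contains the counterexample, and Sect. 7 lists open questions.

## 2 Basic concepts and properties of definable functions

We write $\|\cdot\|$ for the Euclidean norm, $i_X$ for the indicator function of $X$, and $\partial$, $\partial_\epsilon$ for the exact and approximate convex subdifferentials. A point $\bar x\in X$ is *critical* for (1) if

$$\partial f_2(\bar x)\cap\partial(f_1+i_X)(\bar x)\neq\emptyset. \tag{2}$$

The letters $c$ and $C$ denote positive constants. They may change from line to line, but do not depend on iteration counters.

We fix a polynomially bounded o-minimal expansion of the real field and call its sets and functions *definable*. The reader may take this to mean semialgebraic, or globally subanalytic. We use the following facts [13].

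- **(D1)** Objects described by first-order formulas in definable objects are definable. This applies to suprema, derivatives and subdifferentials. Definable subsets of $\mathbb R$ are finite unions of points and intervals.
- **(D2)** A definable family of nonempty sets has a definable selection.
- **(D3)** A definable function $u:(0,s_0)\to\mathbb R$ is $C^2$ near $0$. Either it vanishes near $0$, or $u(s)\sim as^p$ as $s\downarrow0$ for some $a\ne0$ and $p\in\mathbb R$.

In particular, a bounded definable $u$ has a limit $u_*$ at $0$, and $u(s)-u_*=O(s^\beta)$ for some $\beta>0$.

For any definable $u$, applying (D3) to $u'$ and integrating gives $u'=O(|u|/s)$. Repeating this gives $u''=O(|u|/s^2)$. Moreover $|u(s')|\le C|u(s)|$ for $s'\in[s/2,3s/2]$. Hence, for small $s$ and $0\le h\le s/2$,

$$|u(s-h)-u(s)|\le C\frac hs|u(s)|,\qquad |u(s+h)+u(s-h)-2u(s)|\le C\frac{h^2}{s^2}|u(s)|. \tag{3}$$

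We call problem (1) *definable* if $S$ has an open neighborhood $W\subset\Omega$ such that $X\cap W$, $f_1|_W$ and $f_2|_W$ are definable.

## 3 A proximal bundle method with steep kernels

**Definition 1** Let $U$ be an open convex set with $X\subset\operatorname{cl}U$ and $X\cap U\neq\emptyset$. A *kernel* is a function $\omega:U\cup X\to\mathbb R$ that is $C^1$ on $U$, whose restriction to $X$ is continuous and strongly convex, and whose directional derivative satisfies $\omega'(x;y-x)=-\infty$ for all $x\in X\setminus U$ and $y\in X\cap U$. The kernel is *steep* if $X\not\subset U$.

The kernels of [10] fit this definition with $U=\Omega$. For some $\rho>0$, all $y\in X$ and all $x\in X\cap U$, the Bregman distance satisfies

$$D(y,x):=\omega(y)-\omega(x)-\langle\nabla\omega(x),y-x\rangle\ge\frac\rho2\|y-x\|^2. \tag{4}$$

**Definition 2** A kernel is *tame* if there are a polytope $P\supset S$ with $S\cap U\subset\operatorname{int}P$, and a continuous convex definable function $\phi:P\to\mathbb R$, differentiable on $\operatorname{int}P$, such that

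$$D(y,x)\le D_\phi(y,x):=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\qquad(y\in S,\ x\in S\cap U). \tag{5}$$

The kernel itself need not be definable. The following kernels are tame.

1. Any kernel with $X\subset U$ and locally Lipschitz gradient. Take a large cube for $P$ and $\phi=C\|\cdot\|^2$.
2. Any kernel that is convex, continuous and definable on a polyhedron $\operatorname{cl}U$. Intersect the polyhedron with a large cube and take $\phi=\omega$. A nonseparable example on the nonnegative orthant is $\frac12\|x\|^2-(x_1\cdots x_n)^{1/(n+1)}$.
3. The entropy $\sum_i\sigma_i(x)\log\sigma_i(x)$, where $X$ is compact and $\sigma$ is an injective affine map that is nonnegative on $X$ and positive at some point of $X$. Since $t^{-1}\le Ct^{-3/2}$ on bounded intervals of positive numbers, we can take $\phi=-C\sum_i\sqrt{\sigma_i}$.

### 3.1 The algorithm

The *cut* at $x\in X$ is the affine function $f_1(x)+\langle g_1,\cdot-x\rangle$, where $g_1\in\partial f_1(x)$ comes from the oracle. At iteration $k$ we have a stability center $\hat x\in X\cap U$, a subgradient $\hat g\in\partial f_2(\hat x)$, and a model $\check f_1^k\le f_1$. The model is the maximum of a finite *bundle* of cuts and earlier aggregate linearizations, which are defined in Proposition 1. The trial point is

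$$x^{k+1}:=\arg\min_{x\in X}\ \check f_1^k(x)-\langle\hat g,x-\hat x\rangle+\mu_kD(x,\hat x). \tag{6}$$

The predicted decrease and the nominal decrease are, respectively,

$$v_k:=f_1(\hat x)-\check f_1^k(x^{k+1})+\langle\hat g,x^{k+1}-\hat x\rangle,\qquad \delta_k:=v_k-\mu_kD(x^{k+1},\hat x). \tag{7}$$

**Proposition 1** *Problem (6) has a unique solution, and it lies in $U$. There is $p^{k+1}\in\partial\check f_1^k(x^{k+1})$ such that the aggregate linearization $a_k:=\check f_1^k(x^{k+1})+\langle p^{k+1},\cdot-x^{k+1}\rangle\le f_1$ satisfies, for all $y\in X$,*

$$a_k(y)-\langle\hat g,y-\hat x\rangle+\mu_kD(y,\hat x)\ge f_1(\hat x)-\delta_k+\mu_kD(y,x^{k+1}). \tag{8}$$

*Proof* The objective of (6) is continuous and strongly convex on $X$, so it has a unique minimizer. At a point of $X\setminus U$ its directional derivative towards $\hat x$ is $-\infty$. Thus $x^{k+1}\in U$. The optimality condition gives $p^{k+1}\in\partial\check f_1^k(x^{k+1})$ with

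$$\big\langle p^{k+1}-\hat g+\mu_k(\nabla\omega(x^{k+1})-\nabla\omega(\hat x)),\,y-x^{k+1}\big\rangle\ge0\qquad(y\in X).$$

Now (8) follows from the identity

$$\langle\nabla\omega(x^{k+1})-\nabla\omega(\hat x),y-x^{k+1}\rangle=D(y,\hat x)-D(y,x^{k+1})-D(x^{k+1},\hat x).\qquad\square$$

Since $a_k\le f_1$, inequality (8) yields

$$\delta_k\ge f_1(\hat x)-f_1(y)+\langle\hat g,y-\hat x\rangle-\mu_kD(y,\hat x)+\mu_kD(y,x^{k+1})\qquad(y\in X). \tag{9}$$

The choice $y=\hat x$ gives

$$\delta_k\ge\frac{\mu_k\rho}{2}\|x^{k+1}-\hat x\|^2. \tag{10}$$

For a fixed $\kappa\in(0,1)$, we use the descent test

$$f_1(x^{k+1})\le f_1(\hat x)+\langle\hat g,x^{k+1}-\hat x\rangle-\kappa v_k. \tag{11}$$

Because $v_k\ge\mu_kD(x^{k+1},\hat x)$, a point that passes (11) also passes test (13) of [10].

**Algorithm 1**

0. Choose $x^0\in X\cap U$, $\kappa\in(0,1)$, $0<\underline\mu\le\mu_0\le\bar\mu$ and $\delta_{\rm Tol}\ge0$. Set $\hat x=x^0$, compute $\hat g\in\partial f_2(\hat x)$, and put the cut at $x^0$ in the bundle. Repeat the next steps for $k=0,1,\dots$
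1. Solve (6). If $\delta_k\le\delta_{\rm Tol}$, stop and return $\hat x$.
2. Call the oracle of $f_1$ at $x^{k+1}$.
3. *Serious step.* If (11) holds, set $\hat x=x^{k+1}$ and compute $\hat g\in\partial f_2(\hat x)$. Choose $\mu_{k+1}\in[\underline\mu,\bar\mu]$ and a bundle that contains the cut at the new center.
4. *Null step.* Otherwise keep $\hat x$ and $\hat g$. Choose $\mu_{k+1}\in[\mu_k,\bar\mu]$ and a bundle that contains $a_k$ and the cuts at $\hat x$ and $x^{k+1}$.

## 4 Convergence analysis

Let $z^0=x^0,z^1,\dots$ be the successive centers, and let $\hat x^k$ be the center used at iteration $k$. Let $\Delta_\ell>0$ be the value of $\delta_k$ at the serious step that replaces $z^\ell$. A finite sequence of centers is understood to converge to its last term.

**Lemma 1** *The centers lie in $S\cap U$. The trial points, the numbers $v_k$ and $\delta_k$, and the slopes of all linearizations are bounded. Moreover,*

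$$f(z^\ell)-f(z^{\ell+1})\ge c\,\Delta_\ell,\qquad\|z^{\ell+1}-z^\ell\|\le C\sqrt{\Delta_\ell}. \tag{12}$$

*In particular, $\sum_\ell\Delta_\ell<\infty$.*

*Proof* Test (11) and the subgradient inequality for $f_2$ give $f(z^{\ell+1})\le f(z^\ell)-\kappa v_k$. Since $v_k\ge\delta_k$, the first inequality follows, and the centers stay in $S$. The second inequality is (10).

Subgradients of $f_1$ and $f_2$ are bounded on compact subsets of $X$. The bundle contains the cut at the center, so $\delta_k\le v_k\le C\|x^{k+1}-\hat x^k\|$. Together with (10), this bounds the trial points, $v_k$ and $\delta_k$. The slopes of the cuts are therefore bounded. Aggregate slopes are convex combinations of these. $\square$

The next estimate is of a standard type [21]. The Appendix gives a proof that is valid for steep kernels.

**Lemma 2** *If iteration $k$ is immediately preceded by $m\ge1$ consecutive null steps, then $\delta_k\le C/m$.*

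### 4.1 Arbitrary convex components

For $X\subset U$, the following proposition gives the analogues of all the assertions of [10, Theorem 1].

**Proposition 2** *Let $\omega$ be any kernel.*

(i) *If $\delta_{\rm Tol}=0$, every cluster point of the centers that lies in $U$ is critical. In particular, if there is a last center, it is critical.*

(ii) *If $\delta_{\rm Tol}>0$, the algorithm stops after $O(1+\delta_{\rm Tol}^{-2})$ iterations. If also $X\subset U$ and $\nabla\omega$ is locally Lipschitz, then at termination*

$$\operatorname{dist}\big(\hat g,\ \partial_{\delta_{\rm Tol}}(f_1+i_X)(\hat x)\big)\le C\sqrt{\delta_{\rm Tol}}.$$

*Proof* (i) Let $\bar x\in U$ be a cluster point. By Lemmas 1 and 2, there is a sequence of iterations along which $\hat x\to\bar x$, $\hat g\to\bar g\in\partial f_2(\bar x)$ and $\delta_k\to0$. If the algorithm stops, we take the constant sequence consisting of its last iteration. Passing to the limit in (9) shows that $\bar x$ minimizes $f_1-\langle\bar g,\cdot\rangle+\bar\mu D(\cdot,\bar x)$ over $X$. The last term has zero gradient at $\bar x$, so (2) holds.

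(ii) There are $O(1/\delta_{\rm Tol})$ serious steps by (12), and $O(1/\delta_{\rm Tol})$ null steps per center by Lemma 2. Put $\zeta=\hat g+\mu_k(\nabla\omega(\hat x)-\nabla\omega(x^{k+1}))$. Then (9) can be rewritten as

$$f_1(y)\ge f_1(\hat x)+\langle\zeta,y-\hat x\rangle-\delta_k+\mu_kD(\hat x,x^{k+1})\qquad(y\in X).$$

Hence $\zeta\in\partial_{\delta_k}(f_1+i_X)(\hat x)$. Under the additional assumptions, (10) gives $\|\zeta-\hat g\|\le C\sqrt{\delta_k}$. $\square$

The proof of (i) fails on $X\setminus U$. What remains true there is that the centers cannot stay forever near a noncritical point.

**Lemma 3** *Suppose that there are infinitely many serious steps and that $\bar x\in X$ is not critical. Then there are $y\in X$ and $r,c>0$ with the following property. If $\ell$ is large, $\|z^\ell-\bar x\|\le r$, and $k$ is the iteration that replaces $z^\ell$, then*

$$D(y,x^{k+1})\le D(y,z^\ell)-c.$$

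*Proof* Let $Y=\{y\in X:\|y-\bar x\|\le1\}$ and $H(y,g)=f_1(y)-f_1(\bar x)-\langle g,y-\bar x\rangle$. Since $\bar x$ is not critical, $\min_YH(\cdot,g)<0$ for every $g$ in the compact convex set $\partial f_2(\bar x)$. By the minimax theorem, a single $y\in Y$ satisfies $\max_{g\in\partial f_2(\bar x)}H(y,g)<0$.

The map $\partial f_2$ is locally bounded and has a closed graph. So there are $r,c_0>0$ such that

$$f_1(y)-f_1(z)-\langle g,y-z\rangle\le-2c_0$$

whenever $z\in X$, $\|z-\bar x\|\le r$ and $g\in\partial f_2(z)$. Once $\Delta_\ell\le c_0$, inequality (9) gives the claim with $c=c_0/\bar\mu$. $\square$

### 4.2 A Łojasiewicz inequality for the nominal decrease

In the next lemma, the subgradient $\theta$ may be arbitrarily large.

**Lemma 4** *Let $P$ be a polytope, let $\phi:P\to\mathbb R$ be continuous, convex and definable, and let $x:(0,s_0)\to P$ be a definable curve. There are $C,\alpha>0$ such that*

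$$\phi(x(s-h))-\phi(x(s))-\langle\theta,x(s-h)-x(s)\rangle\le Cs^{\alpha-2}h^2 \tag{13}$$

*for all small $s$, all $h\in[0,s/2]$, and all subgradients $\theta$ of $\phi$ on $P$ at $x(s)$.*

*Proof* Write $P=\{y:\langle n_i,y\rangle\le b_i,\ i=1,\dots,m\}$, and let $x_*=\lim_{s\downarrow0}x(s)$. Apply (D3) to $\|x(s)-x_*\|$ and to the modulus of continuity of $\phi$ at $x_*$. This gives $\beta,\gamma>0$ such that

$$\|x(s)-x_*\|\le s^\beta,\qquad|\phi(y)-\phi(x_*)|\le\|y-x_*\|^\gamma$$

for small $s$ and for $y\in P$ near $x_*$. Set $\alpha=\beta\gamma$. For $0<h\le s/2$, consider the second differences

$$w=x(s+h)+x(s-h)-2x(s),\qquad e=\phi(x(s+h))+\phi(x(s-h))-2\phi(x(s)).$$

We apply (3) to the finitely many slacks $b_i-\langle n_i,x(s)\rangle$, to the coordinates of $x(s)-x_*$, and to $\phi(x(s))-\phi(x_*)$. With $\tau=C_0h^2/s^2$ and a suitable constant $C_0$, we obtain

$$|\langle n_i,w\rangle|\le\tau\big(b_i-\langle n_i,x(s)\rangle\big),\qquad\|w\|\le\tau s^\beta,\qquad|e|\le\tau s^\alpha.$$

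Thus $y=x(s)-w/\tau$ belongs to $P$, and $\|y-x_*\|\le2s^\beta$. The subgradient inequality at this point gives

$$-\langle\theta,w\rangle=\tau\langle\theta,y-x(s)\rangle\le\tau\big(\phi(y)-\phi(x(s))\big)\le(2^\gamma+1)\tau s^\alpha.$$

The left side of (13) is nonnegative, and so is the same expression with $s+h$ in place of $s-h$. Their sum is $e-\langle\theta,w\rangle\le(2^\gamma+2)\tau s^\alpha$. This proves (13). $\square$

Let $Z\subset S$ be definable. We call a definable function $E:Z\times Z\to[0,\infty)$ *admissible* if it vanishes on the diagonal and, for every definable curve $x:(0,s_0)\to Z$, there are $C,\alpha>0$ with

$$E(x(s-h),x(s))\le Cs^{\alpha-2}h^2\qquad(s\text{ small},\ 0\le h\le s/2). \tag{14}$$

The next proof follows Kurdyka's idea [22] of selecting a nearly worst point on each level set.

**Proposition 3** *Suppose that (1) is definable, $E$ is admissible, and $f^*\in\mathbb R$. There are $q\in(1,2)$ and $s_1>0$ such that*

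$$\sup_{y\in Z}\big\{f_1(x)-f_1(y)+\langle g,y-x\rangle-\Lambda E(y,x)\big\}\ge\frac{(f(x)-f^*)^q}{\Lambda} \tag{15}$$

*for all $x\in Z$ with $0<f(x)-f^*<s_1$, all $g\in\partial f_2(x)$, and all $\Lambda\ge1$.*

*Proof* By (D1), the set $f(Z)-f^*$ either misses or contains an interval $(0,s_0)$. In the first case there is nothing to prove, so assume the second.

Let $G(x,g,\Lambda)$ be $\Lambda$ times the left side of (15). This function is finite, nonnegative and definable. Let $\psi(s)$ be its infimum over all $x\in Z$ with $f(x)=f^*+s$, all $g\in\partial f_2(x)$ and all $\Lambda\ge1$. By (D2), we can select such triples $(x(s),g(s),\Lambda(s))$ definably, with

$$G(x(s),g(s),\Lambda(s))\le\psi(s)+s^2.$$

For $(x,g,\Lambda)=(x(s),g(s),\Lambda(s))$ and $y=x(s-h)$, we have $f(x)-f(y)=h$. The expression in braces in (15) therefore equals

$$h-\big[f_2(y)-f_2(x)-\langle g,y-x\rangle\big]-\Lambda E(y,x).$$

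We bound the bracket by Lemma 4, applied to $f_2$ on a small cube centered at the limit of the curve. We bound $E$ by (14). For some $C\ge1$ and $\alpha\in(0,1]$, the expression is then at least

$$h-C\Lambda s^{\alpha-2}h^2.$$

The choice $h=s^{2-\alpha}/(2C\Lambda)$ is at most $s/2$ when $s\le1$. It gives $\psi(s)+s^2\ge s^{2-\alpha}/(4C)$. Hence $\psi(s)\ge s^q$ for small $s$, with $q=2-\alpha/2$. $\square$

### 4.3 The main result

When there are infinitely many serious steps, we put $f^*=\lim_\ell f(z^\ell)$ and $s_\ell=f(z^\ell)-f^*>0$. The first part of the next proof is the usual Łojasiewicz summation [1,3].

**Lemma 5** *Suppose that there are infinitely many serious steps and that, for some $q\in(1,2)$ and all large $k$,*

$$\delta_k\ge c\,(f(\hat x^k)-f^*)^q. \tag{16}$$

*Then $\sum_\ell\|z^{\ell+1}-z^\ell\|<\infty$, and the limit $\bar x$ of the centers satisfies*

$$f(\hat x^k)-f(\bar x)=O\big(k^{-\frac1{2q-1}}\big),\qquad\|\hat x^k-\bar x\|=O\big(k^{-\frac{2-q}{4q-2}}\big). \tag{17}$$

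*Proof* For large $\ell$, inequalities (12) and (16) give

$$\|z^{\ell+1}-z^\ell\|\le C\frac{\Delta_\ell}{\sqrt{\Delta_\ell}}\le C\frac{s_\ell-s_{\ell+1}}{s_\ell^{q/2}}\le C\int_{s_{\ell+1}}^{s_\ell}t^{-q/2}\,dt.$$

Since $q<2$, the length is finite and $\|z^\ell-\bar x\|\le Cs_\ell^{1-q/2}$.

Let $\epsilon>0$ be small. By (12) and (16), there are $O(\epsilon^{1-q})$ centers with $\epsilon<s_\ell\le2\epsilon$. By Lemma 2 and (16), each of them is used in $O(\epsilon^{-q})$ iterations. Summing over dyadic ranges shows that $f(\hat x^k)-f^*\le\epsilon$ after $O(\epsilon^{1-2q})$ iterations. Both estimates in (17) follow. $\square$

**Theorem 1** *Suppose that $S$ is bounded, problem (1) is definable, and the kernel is tame. Run Algorithm 1 with $\delta_{\rm Tol}=0$. For every choice of subgradients, bundles and prox-parameters allowed by the algorithm,*

$$\sum_\ell\|z^{\ell+1}-z^\ell\|<\infty,$$

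*and the centers converge to a critical point $\bar x$ of (1), whether or not $\bar x$ lies in $U$. Moreover, (17) holds for some $q\in(1,2)$, where $k$ counts both serious and null steps.*

*Proof* If there is a last center, Proposition 2(i) applies. Assume that there are infinitely many centers.

Take $P$ and $\phi$ from Definition 2. By Lemma 4, $E=D_\phi$ is admissible on $Z=S\cap\operatorname{int}P$, and this set contains all the centers. Put $\Lambda=\max\{1,\bar\mu\}$. By (9) and (5), $\delta_k$ is at least the left side of (15) at $x=\hat x^k$ and $g=\hat g$. Proposition 3 therefore gives (16). Lemma 5 then gives finite length, convergence to some $\bar x$, and (17).

If $\bar x$ were not critical, Lemma 3 would give $D(y,z^{\ell+1})\le D(y,z^\ell)-c$ for all large $\ell$. This is impossible because $D\ge0$. $\square$

### 4.4 Some comments on the hypotheses

The same proof applies when the model is $f_1$ itself, in which case every step is serious. Theorem 1 therefore also holds for the exact Bregman proximal linearized method.

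The polytope in Definition 2 is used in an essential way. Consider the von Neumann entropy on the positive semidefinite matrices of trace one, and let $\hat x$ approach a matrix $x$ of rank one. Then $D(y,\hat x)\to\infty$, uniformly for $y$ outside any neighborhood of $x$. The step and the nominal decrease tend to zero regardless of the value $f(x)$. So no positive function of $f(\hat x)-f^*$ can bound $\delta_k$ from below over all possible centers. A related special role of polytopes in convex Bregman methods was found by Pauwels [26].

## 5 A shifted bundle method for arbitrary components and spectrahedra

We now keep each center at a distance from the boundary of $U$ that is at least proportional to the last nominal decrease. Mixing with a fixed point is familiar from the fixed-share method of online learning [17]. Here the mixing weight is paid for by the decrease just obtained.

**Algorithm 2** Run Algorithm 1 from a point $x^0$ in the relative interior of $X$, which is contained in $U$. At a serious step, compute from the old center

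$$b_k=\max\{1,\ f_1(x^0)-f_1(\hat x)-\langle\hat g,x^0-\hat x\rangle\},\qquad\epsilon_k=\frac{\kappa\delta_k}{2(b_k+\kappa\delta_k)}.$$

In place of $x^{k+1}$, take as the new center

$$z^{\ell+1}=(1-\epsilon_k)x^{k+1}+\epsilon_kx^0, \tag{18}$$

and call both oracles there.

This costs one extra call to the oracle of $f_1$ per serious step. The master program is unchanged.

The convex function $\varphi(y)=f_1(y)-f_1(z^\ell)-\langle\hat g,y-z^\ell\rangle$ majorizes $f(y)-f(z^\ell)$. By (11),

$$f(z^{\ell+1})-f(z^\ell)\le\varphi(z^{\ell+1})\le-(1-\epsilon_k)\kappa\delta_k+\epsilon_kb_k=-\frac{\kappa\delta_k}2.$$

The centers thus remain in $S\cap U$, and the boundedness argument of Lemma 1 applies. It follows that

$$c\,\Delta_\ell\le\epsilon_k\le\Delta_\ell, \tag{19}$$

so (12) still holds. The proofs of Lemmas 2, 3 and 5 and of Proposition 2 use the update of the center only through Lemma 1. These results therefore hold for Algorithm 2.

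Our main example is the *matrix entropy*. Let $X$ be compact, and let $A$ be an injective affine map into the symmetric matrices such that $A(x)\succeq0$ on $X$ and $A(x^0)\succ0$. Put

$$U=\{x:A(x)\succ0\},\qquad\omega(x)=\operatorname{tr}\big(A(x)\log A(x)-A(x)\big). \tag{20}$$

Diagonal maps $A$ give the Shannon entropy. Let $(p_i,e_i)$ and $(p_j',e_j')$ be orthonormal eigenpairs of $A(y)$ and $A(x)$. Then

$$D(y,x)=\sum_{i,j}\langle e_i,e_j'\rangle^2\Big(p_i\log\frac{p_i}{p_j'}-p_i+p_j'\Big).$$

With the same weights, $(p_i-p_j')^2$ sums to $\|A(y)-A(x)\|_F^2$, and $(\sqrt{p_i}-\sqrt{p_j'})^2$ sums to

$$E_A(y,x):=\|A(y)^{1/2}-A(x)^{1/2}\|_F^2.$$

The first identity gives strong convexity on $X$. The boundary condition of Definition 1 holds because the von Neumann entropy is essentially smooth [25]. Operator concavity of the logarithm [5] shows that $D(y,\cdot)$ is convex.

Finally, we have $t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2$ for $t\ge0$, where $\log_+=\max\{\log,0\}$. Indeed, the quotient of the two sides has finite limits at $0$, $1$ and $\infty$. Hence

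$$D(y,x)\le C\Big(1+\log_+\frac1{\lambda_{\min}(A(x))}\Big)E_A(y,x). \tag{21}$$

An inequality of this kind appears in [14].

**Lemma 6** *Suppose that $D(y,\cdot)$ is convex on $X\cap U$ for every $y\in X$. Then, for each $y\in X$, there is a constant $C_y$ such that the centers of Algorithm 2 satisfy*

$$D(y,z^{\ell+1})\le C_y\big(1+\log_+(1/\Delta_\ell)\big).$$

*Proof* Let $x=x^{k+1}$ be the point in (18). For $t\in[0,1]$, put $x_t=(1-t)x+tx^0$ and $m(t)=\omega(x_t)$. The function $m$ is convex and $C^1$, and it is bounded uniformly in $k$. By the convexity assumption,

$$m(0)-m(t)+tm'(t)=D(x,x_t)\le tD(x,x^0)\le Ct.$$

So $Q(t)=(m(t)-m(0))/t$ satisfies $Q'(t)\le C/t$. Therefore $m'(t)\ge Q(t)\ge Q(1)-C\log(1/t)$, and

$$D(x^0,x_t)=m(1)-m(t)-(1-t)m'(t)\le C\big(1+\log(1/t)\big).$$

Since $x^0$ is in the relative interior of $X$, we can write $x^0=\lambda y+(1-\lambda)y'$ with $y'\in X$ and $\lambda\in(0,1)$. The quantity

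$$\lambda D(y,z)+(1-\lambda)D(y',z)-D(x^0,z)$$

does not depend on $z$, and $D(y',z)\ge0$. Hence $D(y,x_t)\le C_y(1+\log(1/t))$. Take $t=\epsilon_k$ and use (19). $\square$

**Theorem 2** *Suppose that $S$ is bounded, and run Algorithm 2 with $\delta_{\rm Tol}=0$.*

(a) *Let $f_1$ and $f_2$ be arbitrary convex functions on $\Omega$. If $X\subset U$, or if $D(y,\cdot)$ is convex on $X\cap U$ for every $y\in X$, then every cluster point of the centers is critical.*

(b) *If $X$ is compact, the kernel is (20), and problem (1) is definable, then the centers have finite length and converge to a critical point. Moreover, (17) holds for some $q\in(1,2)$.*

*Proof* By Proposition 2(i), we may assume that there are infinitely many serious steps. That proposition also settles the case $X\subset U$ in (a).

(a) Suppose that a cluster point $\bar x$ is not critical. Take $y$ and $r$ from Lemma 3, and put $V_\ell=D(y,z^\ell)$. Convexity and (18) give

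$$V_{\ell+1}\le D(y,x^{k+1})+\epsilon_kD(y,x^0).$$

Since $\epsilon_k\to0$, Lemma 3 yields

$$V_{\ell+1}\le V_\ell-c\qquad\text{for large }\ell\text{ with }\|z^\ell-\bar x\|\le r. \tag{22}$$

Choose a large $\ell_0$ with $\|z^{\ell_0}-\bar x\|\le r/2$. By (22), there is a first index $\ell_1>\ell_0$ with $\|z^{\ell_1}-\bar x\|>r$. For $\ell_0\le\ell<\ell_1$, inequality (22) and Lemma 6 give

$$c\,(\ell_1-\ell-1)\le V_{\ell+1}-V_{\ell_1}\le C_y\big(1+\log_+(1/\Delta_\ell)\big).$$

Thus $\Delta_\ell\le Ce^{-c(\ell_1-\ell-1)}$, with constants independent of $\ell_0$. Counted backwards from the exit, the steps are therefore bounded by a geometric sequence. By (12),

$$\frac r2\le\sum_{\ell=\ell_0}^{\ell_1-1}\|z^{\ell+1}-z^\ell\|\le C\sum_{j=0}^\infty\min\Big\{\sup_{\ell\ge\ell_0}\Delta_\ell,\ e^{-cj}\Big\}^{1/2}.$$

The right side tends to zero as $\ell_0\to\infty$, by dominated convergence. This is a contradiction.

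(b) The map $x\mapsto A(x)^{1/2}$ is semialgebraic and bounded on $S$. Along a definable curve, apply the first inequality in (3) to its entries minus their limits. This shows that $E_A$ is admissible on $Z=S$.

Let $q_0$ be the exponent that Proposition 3 gives for $E_A$. Fix $q\in(q_0,2)$ and put $\eta=1-q_0/q\in(0,1)$. By (18) and (19), $\lambda_{\min}(A(z^\ell))\ge c\,\Delta_{\ell-1}$. So (21) gives a constant $K$ such that

$$\bar\mu D(y,z^\ell)\le\Lambda_\ell E_A(y,z^\ell),\qquad\Lambda_\ell:=K\Delta_{\ell-1}^{-\eta}\ge1.$$

Put $R_\ell=\Delta_\ell/s_\ell^q>0$. For $\ell$ larger than some $\ell_0$, and for every iteration $k$ with center $z^\ell$, inequalities (9) and (15) give

$$\delta_k\ge K^{-1}s_\ell^{q_0}\Delta_{\ell-1}^\eta\ge K^{-1}R_{\ell-1}^\eta\,s_\ell^q. \tag{23}$$

The last step uses $s_{\ell-1}\ge s_\ell$ and $q_0+q\eta=q$. In particular, $R_\ell\ge R_{\ell-1}^\eta/K$. By induction,

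$$R_\ell\ge\min\{R_{\ell_0},K^{-1/(1-\eta)}\}>0\qquad(\ell\ge\ell_0).$$

Now (23) implies (16), so Lemma 5 applies. The limit is critical by (a). $\square$

## 6 An example with a noncritical cluster point

We show that Theorem 1 needs some assumption such as definability, and that Theorem 2(a) fails without the shift. The construction is a spiral in the tradition of [1]; compare [12] for mirror descent.

Identify $\mathbb R^2$ with $\mathbb C$ and write $x=(u,w)$. Let

$$X=[-2,2]^2\times[0,1],\qquad\omega(x)=\tfrac12|u|^2+w\log w-w,\qquad f_1(x)=\lambda\|x\|^2,$$

where $\lambda=1-\kappa$. This kernel is tame, and $D(y,\cdot)$ is convex. Define

$$u_j=(1+j^{-1/6})e^{\mathrm ij^{1/6}},\qquad w_j=\exp\Big(-\sum_{1\le k<j}\big(\tfrac12+\operatorname{Re}u_k\big)\Big),\qquad z_j=(u_j,w_j),$$

$$d_j=u_{j+1}-u_j,\qquad t_j=\sum_{k\ge j}|d_k|^2,\qquad\xi_j=\nabla\omega(z_j)-\nabla\omega(z_{j+1})=\big(-d_j,\ \tfrac12+\operatorname{Re}u_j\big).$$

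We have $|d_j|=O(j^{-5/6})$ and $|d_{j+1}-d_j|=O(j^{-5/3})$. The sequence $j^{1/6}$ is uniformly distributed modulo $2\pi$, so $w_j\le e^{-j/4}$ for large $j$.

We claim that there is $J$ such that

$$t_i\le t_j+\langle\xi_j,z_i-z_j\rangle+\frac\lambda2\|z_i-z_j\|^2\qquad(i,j\ge J). \tag{24}$$

Let $i\ne j$, $m=\min\{i,j\}$ and $r=|u_i-u_j|$. Comparing moduli gives $r\ge cm^{-7/6}$. So the contribution of the $w$-coordinate to the inner product is $o(r^2)$ as $m\to\infty$. It remains to prove the same bound for

$$T=t_i-t_j+\langle d_j,u_i-u_j\rangle=\pm\sum_k\langle d_j-d_k,d_k\rangle,$$

where $k$ runs from $m$ to $\max\{i,j\}-1$. There are two cases.

- If $|i^{1/6}-j^{1/6}|\le1$, comparing arguments gives $r\ge c|i-j|m^{-5/6}$. Hence $|T|\le C|i-j|^2m^{-5/2}\le Cm^{-5/6}r^2$.
- Otherwise $r\ge|i^{-1/6}-j^{-1/6}|\ge\frac12m^{-1/3}$, and $|t_i-t_j|\le Cm^{-1/2}\sum_kk^{-7/6}\le Cm^{-1/2}r$. Hence $|T|\le Cm^{-1/2}r\le Cm^{-1/6}r^2$.

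This proves (24). Enlarge $J$ so that $z_j\in X$ for $j\ge J$, and set

$$f(x)=\inf_{j\ge J}\big\{t_j+\langle\xi_j,x-z_j\rangle+\lambda\|x-z_j\|^2\big\},\qquad f_2=f_1-f.$$

The function $f_2$ is a supremum of affine functions with bounded coefficients, so it is finite and convex on $\mathbb R^3$. By (24), $\nabla f_1(z_j)-\xi_j\in\partial f_2(z_j)$.

Run Algorithm 1 from $z_J$ with these subgradients, $\delta_{\rm Tol}=0$ and $\mu_k=1$, keeping only the cut at the center after each serious step. At the center $z_j$, the trial point is $z_{j+1}$, and

$$v_k=\langle\xi_j,z_j-z_{j+1}\rangle\ge\|z_{j+1}-z_j\|^2.$$

Therefore

$$f_1(z_{j+1})-f_1(z_j)-\langle\hat g,z_{j+1}-z_j\rangle=-v_k+\lambda\|z_{j+1}-z_j\|^2\le-\kappa v_k.$$

Every step is serious, and the centers are the points $z_j$. The descent test of [10] produces the same run.

The point $\bar x$ with $u=-1$ and $w=0$ is a cluster point. To compute $\partial f_2(\bar x)$, write $f$ as a minimum over the compact closure of the triples $(z_j,\xi_j,t_j)$. Passing to the limit in (24) shows that the piece with base point $z$ has value at least $\frac\lambda2\|\bar x-z\|^2$ at $\bar x$. So the only active triple is $(\bar x,(0,-\frac12),0)$. It follows that $f_2$ is differentiable at $\bar x$, and $\nabla f(\bar x)=(0,-\frac12)$. Increasing $w$ is a feasible descent direction, so $\bar x$ is not critical.

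## 7 Concluding remarks

Criticality of cluster points does not extend automatically from smooth kernels to entropies. We have given two ways to recover it. Definable data and a tame kernel suffice without any shift, and they also give convergence of the whole sequence. When the Bregman distance is convex in its second argument, a shift proportional to the nominal decrease suffices for arbitrary convex components.

Several questions remain open. We do not know whether Theorem 1 holds with the weaker descent test of [10], or for the von Neumann entropy without the shift. Barrier kernels, which are infinite at feasible boundary points, are not covered. The exponent and the constants in (17) depend on the problem and the run, and are not explicit. Finally, for a steep kernel a small value of $\delta_k$ does not by itself certify approximate criticality, as Sect. 4.4 shows.

## A Appendix

### A.1 Proof of Lemma 2

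Let $L>0$ bound the slopes of all linearizations, and suppose that iteration $k$ is a null step. Since (11) fails,

$$\gamma_k:=f_1(x^{k+1})-\check f_1^k(x^{k+1})>(1-\kappa)v_k\ge(1-\kappa)\delta_k.$$

Put $y=x^{k+2}$ and $t=\|y-x^{k+1}\|$. The new bundle contains $a_k$ and the cut at $x^{k+1}$, so

$$\check f_1^{k+1}(y)\ge a_k(y)+\max\{0,\gamma_k-2Lt\}.$$

Combining this with $\mu_{k+1}\ge\mu_k$, (8) and (4), we obtain

$$\delta_k-\delta_{k+1}\ge\frac{\underline\mu\rho}2t^2+\max\{0,\gamma_k-2Lt\}\ge\min\Big\{\frac{\gamma_k}2,\ \frac{\underline\mu\rho\,\gamma_k^2}{32L^2}\Big\}.$$

The second inequality follows by comparing $t$ with $\gamma_k/(4L)$. Since the $\delta_k$ are bounded, $\delta_{k+1}\le\delta_k-c\,\delta_k^2$. Hence either $\delta_{k+1}=0$ or $1/\delta_{k+1}\ge1/\delta_k+c$. Summing over the $m$ null steps proves the lemma. $\square$
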